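# Storage or samples: A near-optimal lower bound for incremental least squares with subquadratic memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask whether the dependence of incremental methods on the condition number is forced by their small storage. We consider least squares in $\mathbb R^p$ and let a method see each randomly drawn sample in full, with unlimited computation and communication. Only the number of bits kept between draws is restricted. For Gaussian features whose covariance has condition number $\chi$, and label noise of level $\sigma$, we show that a method with at most $p^2/\mathrm{poly}(\chi,1/\sigma,\ln p)$ bits needs $\Omega(p\sqrt\chi/\ln^2\chi)$ samples to reach constant accuracy. When the noise is small, $\mathcal O(p)$ samples suffice with quadratic storage, and accelerated stochastic gradient descent matches our bound up to logarithms with linear storage. This establishes, for inverse-polynomial noise and with the sharp exponent, the polynomial dependence on conditioning conjectured by Sharan, Sidford, and Valiant. We also obtain the corresponding $\sqrt{N\kappa}$ bound, up to logarithms, for a finite sum of $N$ squares whose samples are read with a slight perturbation.**

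***Index Terms*—Stochastic optimization, least squares, incremental methods, memory–sample tradeoffs, lower bounds.**

## I. Introduction

Incremental methods draw one sample at a time and keep little information about it, and their sample counts grow with the condition number. For example, **GT-SAGA** [1] adds gradient tracking to **SAGA** [2]. Over $n$ nodes with $m$ samples each, it needs $\mathcal O(\max\{m,\kappa^2/(1-\lambda)^2\}\ln\epsilon^{-1})$ iterations, where $\kappa$ is the ratio of component smoothness to strong convexity and $\lambda$ describes the network. Its authors weigh this speed against storage and point out that, for least squares, the gradient table takes only one scalar per sample. This raises a basic question: how fast can *any* method with modest storage be on such a problem?

The existing optimality theory does not answer it. For $N$ convex components, **Katyusha** [3] needs $\mathcal O((N+\sqrt{N\kappa})\ln\epsilon^{-1})$ gradients, and oracle lower bounds are known in the centralized [4] and decentralized [5] settings. These bounds need components that cannot be learned from a few queries. A squared linear loss is determined by its sample, so a method may simply store the data and solve the problem exactly, see [6]. Lower bounds for matrix-vector queries [7], [8] likewise do not cover methods that see the samples.

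A lower bound must therefore limit storage, as Raz [9] did for parity learning. For isotropic Gaussian regression, Sharan, Sidford, and Valiant [10] showed that subquadratic memory forces $\Omega(p\ln\ln\epsilon^{-1})$ samples. This was recently improved to $\Omega(p\ln\epsilon^{-1})$ [11]. Quadratic memory is also needed to solve a nearly square linear system in one pass [12], and memory-query tradeoffs are known for nonsmooth convex optimization [13], [14]. It was conjectured in [10] that, with subquadratic memory, the sample complexity of Gaussian regression grows polynomially with the condition number $\chi$ of the covariance. To our knowledge, no such growth has been proved. On the algorithmic side, accelerated stochastic gradient descent (**ASGD**) [15] uses $\mathcal O(p\sqrt\chi\ln(p\chi))$ samples and stores $\mathcal O(p)$ numbers.

In this paper, we prove that $\Omega(p\sqrt\chi/\ln^2\chi)$ samples are necessary. For every $\delta>0$, this holds for methods with $p^{2-\delta}$ bits, for $\chi$ and $1/\sigma$ up to a power of $p$ that depends on $\delta$.

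Our hard problem is a linear version of pointer chasing [16]. We borrow the control of Fisher information by message length from [17], conditioning on matrix-vector products from [7], [8], and integration by parts on the orthogonal group from Stein's method [18]. The usual communication argument does not apply, because every part of the stream depends on the same unknown matrix. The new step is to locate, at small cost, the few directions in which the stored bits are sensitive to that matrix.

Section II sets up the model. Section III gives the hard instance and the main results, and Section IV contains the proofs. Section V lists what remains open.

## II. Problem Formulation

Consider $n$ nodes holding $N=nm$ samples $(\mathbf a_i,b_i)\in\mathbb R^p\times\mathbb R$, and the problem

$$\text{P1:}\qquad \min_{\mathbf x\in\mathbb R^p}F(\mathbf x)\triangleq\frac1{2N}\sum_{i=1}^N(\langle\mathbf a_i,\mathbf x\rangle-b_i)^2 .$$

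We also consider its big-data limit, in which the average is an expectation and every draw is a fresh sample. The minimizer is denoted by $\mathbf x^*$.

**Assumption 1.** *The method has a state in $\{0,1\}^s$. At each of $T$ steps it receives one sample, with its index if there is one. The next state is an arbitrary measurable function of the state, the sample, the step number, and a random seed. The output $\widehat{\mathbf x}\in\mathbb R^p$ is a function of the last state and the seed.*

In a network, $s$ is the total storage and $T$ is the total number of draws. Communication is free, so our bounds hold on every graph. We use two data models.

**Assumption 2 (Gaussian data).** *The samples are independent, with $\mathbf a\sim\mathcal N(0,\Sigma)$ and $b=\langle\mathbf a,\mathbf x^*\rangle+e$. Here $\chi^{-1}I\preceq\Sigma\preceq I$, $\|\mathbf x^*\|\le1$, and $e$ is a centered Gaussian, independent of $\mathbf a$, with variance at most $\sigma^2$.*

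**Assumption 3 (finite data).** *In P1, $N=p$, $\|\mathbf a_i\|\le1$, $\|\mathbf x^*\|\le1$, and $F$ is $\kappa^{-1}$-strongly convex, where $\kappa=N\chi$. A draw returns a uniform index $i$, the label $b_i$, and $\mathbf a_i$ plus a fresh $\mathcal N(0,\sigma^2I/p)$ perturbation.*

A method *solves* a model if, on each of its instances, $\|\widehat{\mathbf x}-\mathbf x^*\|\le1/10$ with probability at least $1/2$.

We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathsf H$ for entropy in nats. The letters $c,C$ denote positive absolute constants that may change between lines.

## III. Hard Instance and Main Results

### A. The hard instance

Let $K$ be a large integer, $J=\lceil10\log_2K\rceil$, and $p=Jd$. Split $\mathbf x\in\mathbb R^p$ into *layers* $\mathbf x_1,\dots,\mathbf x_J\in\mathbb R^d$, indexed modulo $J$. For independent Haar orthogonal $d\times d$ matrices $O_1,\dots,O_J$, define the orthogonal matrix $O$ by

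$$(O\mathbf x)_{j+1}=O_j\mathbf x_j .$$

Fix a unit vector $\mathbf v$ in layer 1 and put

$$\gamma=1-\frac1K,\qquad B=I-\gamma O,\qquad \mathbf x^\circ=\frac{B^{-1}\mathbf v}{\sqrt K}=\frac1{\sqrt K}\sum_{t\ge0}\gamma^tO^t\mathbf v. \tag{1}$$

The singular values of $B$ lie in $[1/K,\,2-1/K]$.

For $\nu\in(0,1]$, a *probe pair* is $(\mathbf g,\mathbf h)$ with

$$\mathbf h=O^\top\mathbf g+\nu\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(0,I),$$

where $O,\mathbf g,\boldsymbol\xi$ are independent. The probe $\mathbf g$ is either *Gaussian*, $\mathbf g\sim\mathcal N(0,I)$, or a *coordinate probe*, $\mathbf g=\sqrt p\,\mathbf e_i$ with $i$ uniform. From a probe pair one can form the regression sample

$$\mathbf a=\tfrac12(\mathbf g-\gamma\mathbf h),\qquad b=\frac{\langle\mathbf g,\mathbf v\rangle}{2\sqrt K}=\langle\mathbf a,\mathbf x^\circ\rangle+\tfrac{\gamma\nu}2\langle\boldsymbol\xi,\mathbf x^\circ\rangle. \tag{2}$$

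Intuitively, finding $\mathbf x^\circ$ requires following $\mathbf v,O\mathbf v,O^2\mathbf v,\dots$ for about $K$ steps. A method that cannot store $O$ needs about $p$ new samples for each step.

### B. Main results

There are absolute constants $c,C_0>0$ such that both theorems below hold whenever

$$p\ge2,\qquad \chi\ge C_0,\qquad 0<\sigma\le1,\qquad 1\le s\le p^2\Big(\frac{\sigma}{\chi\ln p}\Big)^{C_0}. \tag{3}$$

**Theorem 1.** *Let Assumption 1 and (3) hold. Every method that solves the model of Assumption 2 has*

$$T\ge\frac{c\,p\sqrt\chi}{\ln^2\chi}.$$

**Theorem 2.** *Let Assumption 1 and (3) hold. Every method that solves the model of Assumption 3 has*

$$T\ge\frac{c\sqrt{N\kappa}}{\ln^2(\kappa/N)}.$$

Some comments follow before the proofs.

(i) The obstacle is storage. Let $\sigma^2\le c/\chi$. Ordinary least squares on $2p+2$ samples has mean-square error at most $\sigma^2\mathrm{tr}(\Sigma^{-1})/(p+1)\le c$. It therefore solves the Gaussian model while storing $\mathcal O(p^2)$ numbers.

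(ii) The exponent of $\chi$ is sharp. For Gaussian features and $T\ge Cp\sqrt\chi\ln(p\chi)$, **ASGD** has expected excess risk $\mathcal O(e^{-T/(Cp\sqrt\chi)}+\sigma^2p/T)$ [15]. For $\sigma^2\le c/\chi$, it thus solves the Gaussian model within logarithmic factors of Theorem 1.

(iii) Theorem 1 transfers to P1 with exact reads in the big-data regime. Let $\sigma^2\le1/\chi$ and draw a data set of size $N\ge Cp^2\chi$ from (2). Then $T\le p\sqrt\chi$ uniform draws repeat no index, except with probability $T^2/N$. The empirical minimizer is within $1/20$ of the population minimizer, except with probability $400p/(N-p-1)$. The proof below gives an error of at least $1/5$ with probability $1-2/K$, so the bound persists.

(iv) Theorem 2 requires about $\sqrt{\kappa/N}$ epochs, although one epoch already contains as many draws as there are samples. This is the rate of accelerated variance reduction [3], now as a lower bound for linear models. For suitable $\chi$ and $\sigma$, (3) accommodates the $\mathcal O(N+np)$ words that **GT-SAGA** keeps for least squares when $n\le p^{1-\delta}$.

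## IV. Lower Bound Analysis

Both theorems follow from one statement about probe pairs. Put

$$\eta\triangleq\Big(\frac{\nu}{K\ln p}\Big)^{20}.$$

**Proposition 1.** *Let $K\ge C$ and $1\le s\le\eta^{30}p^2$, and let $k_0\ge0$ be an integer with $k_0J\le K$. Suppose a method with $s$ bits receives at most $k_0d/8$ independent probe pairs, all of one type, and outputs $\widehat{\mathbf x}$ with $\|\widehat{\mathbf x}\|\le1$. Then*

$$\mathbb E|\langle\widehat{\mathbf x},O^t\mathbf v\rangle|\le K^{-6}\qquad\text{for }k_0J<t\le K^2.$$

We recall three standard facts.

**(F1)** If $\Xi$ has independent $\mathcal N(0,\varsigma^2)$ entries and is independent of a $\sigma$-field $\mathscr A$, and $M$ is discrete, then

$$\mathbb E\|\mathbb E[\Xi\mid\mathscr A,M]\|_F^2\le2\varsigma^2\mathsf H(M).$$

Indeed, conditioning on an event of probability $\pi$ moves the mean by at most $\varsigma\sqrt{2\ln(1/\pi)}$.

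**(F2)** For adapted $p\times p$ matrices $0\preceq A_w\preceq\rho I$,

$$\mathbb E\Big\|\sum_wA_w\Big\|\le2\sum_w\mathbb E\|\mathbb E_{w-1}A_w\|+\rho\ln p .$$

This follows from Jensen's inequality, since $\mathrm{tr}\exp\big(\rho^{-1}\sum_w(A_w-(e-1)\mathbb E_{w-1}A_w)\big)$ is a supermartingale [19].

**(F3)** The average of $R$ i.i.d. $p\times p$ matrices between $0$ and $\rho I$ differs from its mean by at most $C\rho\sqrt{\ln p/R}$ in expected spectral norm [20].

### A. Proof of Theorems 1 and 2

Take $K=\lfloor\sqrt\chi/2\rfloor$ and $\nu=\sigma/K^2$. For large $C_0$, (3) gives the storage condition of Proposition 1.

We may assume that $J$ divides $p$. Otherwise, use the first $J\lfloor p/J\rfloor\ge p/2$ coordinates and give the others zero coefficients. They receive independent standard Gaussian features in Theorem 1, and rows $\mathbf e_i$ in Theorem 2. This padding can be generated from the seed.

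*Gaussian data.* With Gaussian probes, the sample (2) is jointly Gaussian, and

$$\chi^{-1}I\preceq\Sigma=\tfrac14(B^\top B+\gamma^2\nu^2I)\preceq I .$$

Its regression vector is $\mathbf x^*=(B^\top B+\gamma^2\nu^2I)^{-1}B^\top B\mathbf x^\circ$. Hence $\|\mathbf x^*\|\le\|\mathbf x^\circ\|$ and $\|\mathbf x^*-\mathbf x^\circ\|\le K^{-2}\|\mathbf x^\circ\|$. The regression residual is independent of $\mathbf a$, and by (2) its variance is at most $\nu^2\|\mathbf x^\circ\|^2/4$.

*Finite data.* Let $\mathbf a_i=\frac12B^\top\mathbf e_i$ and $b_i=v_i/(2\sqrt K)$. Then $\|\mathbf a_i\|\le1$, $\mathbf x^*=\mathbf x^\circ$, and $\nabla^2F=B^\top B/(4N)\succeq\kappa^{-1}I$. To simulate a draw, take a coordinate probe, divide (2) by $\sqrt p$, and add independent noise to raise the variance of each feature perturbation to $\sigma^2/p$.

In both cases, the instance is admissible when $\|\mathbf x^\circ\|\le1$. A draw costs at most one probe pair and no extra storage.

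Let $k_0=\lfloor K/J\rfloor$, so that $k_0d/8\ge cp\sqrt\chi/\ln^2\chi$. Suppose that $T\le k_0d/8$. We may project $\widehat{\mathbf x}$ onto the unit ball. Apply Proposition 1 to the method, and also, with no samples, to the constant output $\mathbf v$. By Markov's inequality and a union bound, with probability at least $1-2/K$,

$$|\langle\mathbf v,O^t\mathbf v\rangle|\le K^{-3}\ \ (1\le t\le K^2),\qquad|\langle\widehat{\mathbf x},O^t\mathbf v\rangle|\le K^{-3}\ \ (K<t\le2K).$$

Let $\boldsymbol\phi=K^{-1/2}\sum_{t=K+1}^{2K}O^t\mathbf v$. The terms of (1) with $t>K^2$ have total norm at most $\sqrt Ke^{-K}$. Thus, on the event above and as $K\to\infty$,

$$\|\mathbf x^\circ\|^2=\tfrac12+o(1),\quad\|\boldsymbol\phi\|=1+o(1),\quad\langle\mathbf x^\circ,\boldsymbol\phi\rangle=e^{-1}-e^{-2}+o(1),\quad\langle\widehat{\mathbf x},\boldsymbol\phi\rangle=o(1).$$

Since $e^{-1}-e^{-2}>0.23$, the instance is admissible and $\|\widehat{\mathbf x}-\mathbf x^*\|\ge1/5$ on this event. For large $K$, the method therefore does not solve the model. Finally, $p\sqrt\chi=\sqrt{N\kappa}$ under Assumption 3. □

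### B. One batch of samples

We now prove Proposition 1. The first lemma appends a short description to the state produced from a batch. The description identifies the combinations of samples to which the state is very sensitive. It must also account for the sensitivity of the description itself.

Let $D=\lceil2\log_2p\rceil$ and $\nu_0=\nu/\sqrt{D+1}$. Let $\Xi_0,\dots,\Xi_D$ be independent standard Gaussian $p\times\ell$ matrices. For a fixed matrix $Y$, put

$$Y_i=Y+\nu_0(\Xi_i+\dots+\Xi_D),\qquad Y_{D+1}=Y .$$

Thus $Y_0$ is $Y$ plus Gaussian noise of level $\nu$.

**Lemma 1.** *Let $\psi:\mathbb R^{p\times\ell}\to\{0,1\}^s$, with $1\le s\le p^2$. There is a discrete message $M^+$, computed from $Y_0,\dots,Y_D$ by a rule that does not depend on $Y$, which determines $\psi(Y_0)$ and a subspace $\mathcal C\subseteq\mathbb R^\ell$. For every $Y$, the matrix $S=\mathbb E[\Xi_D\mid M^+]$ satisfies:*

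*(a) $\mathbb E[SS^\top]\preceq\ell I$, $\ \mathbb E\|S\|_F^2\le Cs\ln p$, and $\mathbb E\dim\mathcal C\le Cs\ln p/\ell$.*

*(b) $\mathbb E\big(\|S(I-P_{\mathcal C})\|-\sqrt\rho\big)_+^2\le C$, where $\rho=C\ell\ln^3p$.*

*(c) The probability $q(Y)$ of any possible value of $M^+$ is smooth and positive, and $\nabla\ln q(Y)=S/\nu_0$ at that value.*

*Proof.* Put $\tau=8(1+\ell\ln3p)$, $\Xi_{-1}=0$, and $\mathsf m_0=\psi(Y_0)$. Given $\mathsf m_0,\dots,\mathsf m_i$, define

$$\mathscr F_i=\sigma(Y_{i+1},\dots,Y_{D+1},\mathsf m_0,\dots,\mathsf m_i),\qquad\Delta_i=\mathbb E[\Xi_i-\Xi_{i-1}\mid\mathscr F_i].$$

Given $Y_{i+1}$, the matrices $Y_0,\dots,Y_i$ are generated by the fresh noises $\Xi_0,\dots,\Xi_i$. Hence $\Delta_i$ is a function of $(Y_{i+1},\mathsf m_0,\dots,\mathsf m_i)$ that does not otherwise depend on $Y$.

For $i<D$, take the $r_i$ right singular vectors of $\Delta_i$ whose singular values exceed $\sqrt\tau$. Round them to a fixed $(1/p)$-net of the unit sphere with at most $(3p)^\ell$ points. Let $\mathsf m_{i+1}$ be the resulting list. Set $M^+=(\mathsf m_0,\dots,\mathsf m_D)$, and let $\mathcal C$ be the span of all listed vectors.

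The difference $\Xi_i-\Xi_{i-1}$ is independent of $(Y_l)_{l\ne i}$, and $\mathsf m_0,\dots,\mathsf m_{i-1}$ are functions of $Y_0,\dots,Y_{i-1}$. So (F1) gives

$$\mathbb E\|\Delta_i\|_F^2\le4\mathsf H(\mathsf m_i),\qquad \mathbb Er_i\le4\mathsf H(\mathsf m_i)/\tau .$$

Using $\mathsf H(r_i)\le1+\mathbb Er_i$, we obtain

$$\mathsf H(\mathsf m_{i+1})\le1+(1+\ell\ln3p)\,\mathbb Er_i\le1+\tfrac12\mathsf H(\mathsf m_i).$$

Therefore $\mathsf H(\mathsf m_i)\le2+2^{-i}s$. Summing over $i$ and using (F1) proves the last two bounds in (a). The first follows from Jensen's inequality.

For (b), note that $\mathscr F_{i+1}\subseteq\mathscr F_i$ and $\mathscr F_D=\sigma(M^+)$. Thus $S=\sum_{i=0}^D\mathbb E[\Delta_i\mid M^+]$. For $i<D$, the construction gives $\|\Delta_i(I-P_{\mathcal C})\|\le\sqrt\tau+\|\Delta_i\|_F/p$. Since $M^+$ determines $\mathcal C$,

$$\|S(I-P_{\mathcal C})\|\le D\sqrt\tau+\frac1p\sum_{i<D}\mathbb E\big[\|\Delta_i\|_F\mid M^+\big]+\|\Delta_D\|_F .$$

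The last two terms have $L^2$ norm at most $C$, by the entropy bounds and $s\le p^2$.

For (c), $M^+$ is a function of $Y+\nu_0\Xi_D$ and $\Xi_0,\dots,\Xi_{D-1}$. So $q$ is the Gaussian convolution of a function with values in $[0,1]$, and we differentiate the Gaussian density. □

### C. Locating the sensitive directions

Fix the seed of the method. The storage condition implies $p\ge\eta^{-15}$. Put

$$\ell=\lceil\eta^{10}p\rceil,\qquad R=\lceil\eta^{-8}\ln p\rceil .$$

Add ignored samples so that the stream consists of $k_0$ *phases*. Each phase has between $d/8$ and $d/4$ samples and is a union of *batches* of $\ell$ samples. The number $W$ of batches satisfies $W\ell\le Kp$.

Let $G_w\in\mathbb R^{p\times\ell}$ hold the probes of batch $w$, and let $M_w$ be the state after it. Given $(M_{w-1},G_w)$, the next state is a function of $O^\top G_w$ plus noise of level $\nu$. Apply Lemma 1 with $Y=O^\top G_w$ to obtain $M_w^+$, $\mathcal C_w$, and $S_w$. These objects do not affect the method.

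The conditional second moment of $S_w$ has the form

$$\mathbb E[S_wS_w^\top\mid O,M_{w-1},G_w]=Q_w(M_{w-1},G_w,O^\top G_w),$$

where the function $Q_w$ is determined by the method. It depends on $O$ only through one batch, which makes its mean cheap to estimate.

Draw $R$ independent *reference batches* of probes $G_1^*,\dots,G_R^*$. The method never sees them, and the same ones serve for every $w$. Define

$$\widehat Q_w=\frac1R\sum_{l=1}^RQ_w(M_{w-1},G_l^*,O^\top G_l^*).$$

Let $\mathcal E_w$ be the span of the eigenvectors of $\widehat Q_w$ with eigenvalues above $\eta^4\ell$. Finally, put

$$\widetilde S_w=(I-P_{\mathcal E_w})S_w(I-P_{\mathcal C_w}),\qquad\Gamma=\frac1{\nu_0}\Big\|\sum_wG_wG_w^\top\Big\|^{1/2}\Big\|\sum_w\widetilde S_w\widetilde S_w^\top\Big\|^{1/2}.$$

**Lemma 2.** *We have $\mathbb E\Gamma\le\eta d$ and*

$$R\ell+K^2+\mathbb E\sum_w(\dim\mathcal E_w+\dim\mathcal C_w)\le\eta d. \tag{4}$$

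*Proof.* By Lemma 1(a), $\dim\mathcal E_w\le Cs\ln p/(\eta^4\ell)$. The left side of (4) is thus at most

$$4\eta^2p\ln p+K^2+\frac{CKps\ln p}{\eta^4\ell^2}\le C\eta^2p\ln p\le\eta d .$$

Let $\mathbb E_{w-1}$ condition on $O$, the reference batches, and the batches before $w$. This conditioning determines $\mathcal E_w$. Put $\overline Q_w=\mathbb E_{w-1}[S_wS_w^\top]$.

Given $(O,M_{w-1})$, the terms of $\widehat Q_w$ are i.i.d., lie between $0$ and $\ell I$, and have mean $\overline Q_w$. By (F3), $\mathbb E\|\widehat Q_w-\overline Q_w\|\le C\eta^4\ell$. Consequently,

$$\mathbb E\big\|\mathbb E_{w-1}[\widetilde S_w\widetilde S_w^\top]\big\|\le\mathbb E\big\|(I-P_{\mathcal E_w})\overline Q_w(I-P_{\mathcal E_w})\big\|\le C\eta^4\ell .$$

Apply (F2) to $\widetilde S_w\widetilde S_w^\top\mathbf 1\{\|\widetilde S_w\|^2\le4\rho\}$. By Lemma 1(b), each discarded term has expected norm at most $C$. Since $\ell\ge\eta^{-5}$,

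$$\mathbb E\Big\|\sum_w\widetilde S_w\widetilde S_w^\top\Big\|\le C(\eta^4\ell W+\ell\ln^4p+W)\le CK\eta^4p .$$

For both probe types, $\mathbb E\|\sum_wG_wG_w^\top\|\le CKp\ln p$. This is the usual norm bound for Gaussian matrices, and it follows from (F2) for coordinate probes. The Cauchy–Schwarz inequality now gives $\mathbb E\Gamma\le CK\eta^2p\ln p/\nu\le\eta d$. □

### D. The unexposed part of the matrix

Let $U=O_J\cdots O_1$, and regard $\mathbf v$ as a vector in $\mathbb R^d$. Let $\Omega_k$ collect $(G_w,M_w^+)$ over the first $k$ phases. Phases after $k_0$ are empty.

For the analysis, we expose exact matrix-vector products in stages. A product with $O$ or $O^\top$ counts as one product in each layer. Let $\mathcal V_j^k$ be the span of all inputs to $O_j$ and all outputs of $O_j^\top$ exposed through stage $k$. Thus $O_j$ is known on $\mathcal V_j^k$.

- At stage $0$, expose every $O^\top G_l^*$. Set $\mathbf z_0=(I-P_{\mathcal V_1^0})\mathbf v$.
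- At stage $k+1$, for each batch $w$ of phase $k+1$, expose $O$ on $\mathcal E_w$ and $O^\top$ on $G_w\mathcal C_w$. Then expose the $J$ products that compute $U\mathbf z_k$. Set $\mathbf z_{k+1}=(I-P_{\mathcal V_1^{k+1}})U\mathbf z_k$.

Every input through stage $k$ is determined by $\Omega_k$, the reference probes, and earlier outputs. The same information determines $\mathbf z_k$. By (4), $\mathbb E\dim\mathcal V_j^k\le\eta d$ for $k\le K^2$.

Fix $k<K^2$. Let $\mathcal A_j$ be the span of the layer-$(j+1)$ components of the probes of phase $k+1$, so that $\dim\mathcal A_j\le d/4$. Let $\mathscr G_j$ be generated by:

- $\Omega_k$, the reference probes, and the products exposed through stage $k$;
- all $O_i$ with $i\ne j$;
- the probes and all noise matrices of phase $k+1$.

Let $\mathscr G_j^+$ also contain the values of $O_j^\top$ on $\mathcal A_j$.

**Lemma 3.** *Let $(\mathscr G,\mathcal V)$ be either $(\mathscr G_j,\mathcal V_j^k)$ or $(\mathscr G_j^+,\mathcal V_j^k+O_j^\top\mathcal A_j)$. Let the vector $\mathbf y$ and the subspace $\mathcal H$ be $\mathscr G$-measurable, with $\mathbf y\perp\mathcal V$, $\|\mathbf y\|\le1$, and $\mathbb E\dim\mathcal H\le\eta d$. Then*

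$$\mathbb E\|P_{\mathcal H}O_j\mathbf y\|^2\le10\eta .$$

*Proof.* Given $\Omega_k$, the law of $(O_1,\dots,O_J)$ has density proportional to $\Lambda=\prod_wq_w(O^\top G_w)$ with respect to Haar measure. Here $q_w$ comes from Lemma 1(c), and $w$ ranges over the first $k$ phases.

The reference probes and the randomness of phase $k+1$ are independent of $(O,\Omega_k)$. The rest of $\mathscr G$ fixes the other layers and a sequence of adaptively chosen products with $O_j$ and $O_j^\top$. Hence the law of $O_j$ given $\mathscr G$ is proportional to $\Lambda$ times the uniform measure on the orthogonal matrices with the known restriction to $\mathcal V$. This uniform measure is invariant under left multiplication by rotations of $\mathcal N=(O_j\mathcal V)^\perp$.

Let $X=\nabla_{O_j}\ln\Lambda$. Take $\boldsymbol\alpha\in\mathcal N$ and $\boldsymbol\beta\perp\mathcal V$ of norm at most one, and embed them in layers $j+1$ and $j$. The exposure rule gives $G_w^\top\boldsymbol\alpha\perp\mathcal C_w$ and $\boldsymbol\beta\perp\mathcal E_w$. Therefore

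$$|\boldsymbol\alpha^\top X\boldsymbol\beta|=\frac1{\nu_0}\Big|\sum_w\langle G_w^\top\boldsymbol\alpha,S_w^\top\boldsymbol\beta\rangle\Big|=\frac1{\nu_0}\Big|\sum_w\langle G_w^\top\boldsymbol\alpha,\widetilde S_w^\top\boldsymbol\beta\rangle\Big|\le\Gamma. \tag{5}$$

Put $\mathbf u=O_j\mathbf y\in\mathcal N$ and $P=P_{\mathcal N}P_{\mathcal H}P_{\mathcal N}$. Use coordinates in an orthonormal basis $(\mathbf n_a)$ of $\mathcal N$. Let $\partial_{ab}$ differentiate in the direction $(\mathbf n_a\mathbf n_b^\top-\mathbf n_b\mathbf n_a^\top)O_j$. For every smooth $f$, invariance gives

$$\mathbb E[\partial_{ab}f+f\,\partial_{ab}\ln\Lambda\mid\mathscr G]=0 .$$

Apply this to $f_{ab}=(P\mathbf u)_au_b$ and sum over $a,b$. Since $\partial_{ab}\mathbf u=u_b\mathbf n_a-u_a\mathbf n_b$,

$$\sum_{a,b}\partial_{ab}f_{ab}=\|\mathbf u\|^2\,\mathrm{tr}P-(\dim\mathcal N)\,\mathbf u^\top P\mathbf u,$$

$$\sum_{a,b}f_{ab}\,\partial_{ab}\ln\Lambda=(P\mathbf u)^\top X\mathbf y-\mathbf u^\top X\,O_j^\top P\mathbf u .$$

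Both terms in the second line satisfy (5), because $O_j^\top P\mathbf u\perp\mathcal V$. Thus

$$(\dim\mathcal N)\,\mathbb E\big[\|P_{\mathcal H}\mathbf u\|^2\mid\mathscr G\big]\le\dim\mathcal H+2\,\mathbb E[\Gamma\mid\mathscr G].$$

We have $\dim\mathcal N\ge d/2$ unless $\dim\mathcal V_j^k>d/4$, an event of probability at most $4\eta$. Lemma 2 gives the bound $4\eta+2(\eta+2\eta)=10\eta$. □

The bound in Lemma 3 does not involve the errors of earlier phases. These errors will therefore add rather than multiply, which is why $K$ can be polynomial in $p$.

### E. Proof of Proposition 1

We first show that, for $k<K^2$,

$$\mathbb E\big\|P_{\mathcal V_1^{k+1}}U\mathbf z_k\big\|\le3J\sqrt{10\eta}+2^{1-J}. \tag{6}$$

Write $\mathcal V_j=\mathcal V_j^k$. Put $\mathbf u_1=\mathbf y_1=O_1\mathbf z_k$, and for $j=2,\dots,J$ put

$$\mathbf u_j=O_j(I-P_{\mathcal V_j})\mathbf y_{j-1},\qquad\mathbf y_j=P_{\mathcal A_j}\mathbf u_j .$$

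All these vectors have norm at most one, and $\mathbf y_{j-1}$ is $\mathscr G_j$-measurable.

Let $\mathcal H_j$ be the orthogonal complement of $\mathcal A_j$ in $\mathcal A_j+O_j\mathcal V_j$. It is $\mathscr G_j$-measurable and has dimension at most $\dim\mathcal V_j$. Then $O_j\mathbf y_{j-1}=\mathbf y_j+\mathbf r_j^1+\mathbf r_j^2+\mathbf r_j^3$, where

$$\mathbf r_j^1=O_jP_{\mathcal V_j}\mathbf y_{j-1},\qquad\mathbf r_j^2=P_{\mathcal H_j}\mathbf u_j,\qquad\mathbf r_j^3=O_j\big(I-P_{\mathcal V_j+O_j^\top\mathcal A_j}\big)\mathbf y_{j-1}.$$

Telescoping gives

$$U\mathbf z_k=\mathbf y_J+\sum_{j=2}^JO_J\cdots O_{j+1}(\mathbf r_j^1+\mathbf r_j^2+\mathbf r_j^3).$$

We bound the four kinds of terms in turn.

First, $\|\mathbf r_j^1\|\le\|P_{\mathcal H}\mathbf u_{j-1}\|$ for $\mathcal H=P_{\mathcal A_{j-1}}\mathcal V_j$, or for $\mathcal H=\mathcal V_2$ when $j=2$. Lemma 3 with $\mathscr G_{j-1}$ gives $\mathbb E\|\mathbf r_j^1\|^2\le10\eta$.

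Second, Lemma 3 with $\mathscr G_j$ gives $\mathbb E\|\mathbf r_j^2\|^2\le10\eta$.

Third, $\mathscr G_j^+$ determines $O^\top G_w$ and the noises for every batch of phase $k+1$. It therefore determines the states, $\mathcal E_w$, and $\mathcal C_w$ in that phase. As $j\ge2$, it also contains $O_1$. The computation of $U\mathbf z_k$ adds only $\mathbf z_k$ to the subspace of layer 1. Hence $\mathcal V_1^{k+1}$ is $\mathscr G_j^+$-measurable. Lemma 3 with $\mathcal H=O_{j+1}^\top\cdots O_J^\top\mathcal V_1^{k+1}$ gives

$$\mathbb E\big\|P_{\mathcal V_1^{k+1}}O_J\cdots O_{j+1}\mathbf r_j^3\big\|^2\le10\eta .$$

Fourth, the spaces $\mathcal A_j$ are independent of each other, of $O$, of the reference probes, and of the earlier phases. They satisfy $\mathbb EP_{\mathcal A_j}\preceq I/4$. For coordinate probes, these statements hold after conditioning on the layer of each probe. Thus $\mathbb E\|\mathbf y_J\|^2\le4^{1-J}$. This proves (6).

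Given its dimension, $\mathcal V_1^0$ is uniformly distributed, so $\mathbb E\|\mathbf v-\mathbf z_0\|^2\le\eta$. Since $U$ is an isometry, (6) yields

$$\mathbb E\|U^k\mathbf v-\mathbf z_k\|\le\sqrt\eta+k\big(3J\sqrt{10\eta}+2^{1-J}\big). \tag{7}$$

Finally, write $t=kJ+j$ with $1\le j\le J$ and $k_0\le k<K^2$. The vector $O^t\mathbf v$ lies in layer $j+1$ and equals $O_j\cdots O_1U^k\mathbf v$ there. Let $\mathcal H$ be spanned by $O_2^\top\cdots O_j^\top\widehat{\mathbf x}_{j+1}$. It is $\mathscr G_1$-measurable, because $\Omega_k$ determines the output. Moreover,

$$|\langle\widehat{\mathbf x},O^t\mathbf v\rangle|\le\|U^k\mathbf v-\mathbf z_k\|+\|P_{\mathcal H}O_1\mathbf z_k\| .$$

We have $\sqrt\eta\le K^{-10}$ and $2^{-J}\le K^{-10}$. By (7) and Lemma 3, the expectation is at most $CJK^{-8}\le K^{-6}$. □

## V. Conclusions

In this paper, we show that incremental least squares with polynomially subquadratic storage needs a number of samples proportional, up to logarithms, to the square root of the condition number. The bound allows arbitrary use of each sample and arbitrary communication.

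Several cases remain open. The proof needs noise of inverse-polynomial size, so it does not cover exactly noiseless labels in Theorem 1 or exact reads in Theorem 2. It uses random draws and does not cover methods that choose which sample to read. The constant $C_0$ is large and has not been optimized, so we do not settle the conjecture of [10] for storage within a constant factor of $p^2$.
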